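\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Instrumented Differences When the Valid Instruments\\ Differ from Person to Person}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most instrumental variable methods that tolerate direct effects need some instruments that are valid in the whole population or, like instrumented difference-in-differences, need the instruments to act nonadditively on the exposure. We show that causal effects can be identified with neither. Suppose that $K$ relevant instruments are independent of the potential exposures and outcomes, and that each person is directly affected by at most $s<K/2$ of them. Which ones is unknown and may depend on the unmeasured confounders. With continuous instruments, monotonicity, and linear direct effects with light-tailed random slopes, local average treatment effects are identified under unrestricted effect heterogeneity. If the exposure depends on a linear index and the instruments have full support, the direct effects may be arbitrary. With binary instruments, an additive exposure model and a constant effect, they may again be arbitrary, and the effect is the majority root of an observable polynomial. The bound $s<K/2$ cannot be relaxed in these results. The minimax rate is $n^{-1/(4s+2)}$ in the constant-effect model, and $\log\log n/\log n$ for the average effect in a linear model with heterogeneous effects. When the design has contrasts that leave the exposure unchanged, a Wald ratio of higher-order differences, if its denominator is nonzero, estimates a weighted average effect at the root-$n$ rate.
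\end{abstract}

\section{Introduction}

An instrumental variable (IV) protects against unmeasured confounding if it has no direct effect on the outcome, and this exclusion restriction is often in doubt. A large literature therefore works with several candidate IVs and lets some be invalid. Its basic result is the \emph{majority rule}: in a linear model with a constant effect, the effect is identified when more than half of the candidates are valid, even if we do not know which (Han, 2008; Kang et al., 2016; Bowden et al., 2016). The rule has been weakened to a plurality (Guo et al., 2018) and extended to nonlinear outcome models (Li and Guo, 2020; Hartford et al., 2021). In this work, validity is a property of an instrument in the population as a whole.

Other methods let every candidate have a direct effect. The instrumented difference-in-differences (DID) of Ye et al.\ (2020) uses a group indicator and calendar time. Both may shift the outcome, and identification comes from their interaction in the exposure. Related uses of interactions appear in Sun et al.\ (2023), Bruneel-Zupanc and Beyhum (2024) and Chen and Cui (2026). One can instead use heteroscedasticity of the exposure (Lewbel, 2012; Tchetgen Tchetgen et al., 2021), or assume that direct effects are uncorrelated with instrument strengths (Koles\'ar et al., 2015).

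We start from a feature of the instrumented DID. Let $y_{gt}$ be one person's unexposed outcome in group $g$ at time $t$. The group has no direct effect on this person's trend if $y_{11}-y_{10}=y_{01}-y_{00}$. For a binary outcome, this holds exactly when $y_{gt}$ depends on at most one of $g$ and $t$. Thus each person has a valid instrument, but not the same one. Direct effects often arise in this way. In an example discussed by Ye et al., a hospital's preference for phototherapy is accompanied by greater use of infant formula, which matters only for infants whose feeding would change. Distance to the hospital and calendar time may matter directly for other infants. When every candidate affects somebody, the majority rule fails. When the candidates also act additively on the exposure, the exposure trends are parallel and the instrumented DID fails too.

In this article, we prove that \emph{it is enough for the majority rule to hold within each person}. We assume throughout that the instruments are independent of the potential exposures and outcomes. The result holds in two settings. With continuous instruments, monotonicity, and linear direct effects with light-tailed slopes, it allows unrestricted effect heterogeneity (Theorem~\ref{thm:np}). With binary instruments, an additive exposure model and a constant effect, it allows unrestricted direct effects (Theorem~\ref{thm:root}). In both, each person is observed once, and all instruments may be invalid on average.

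Section~\ref{sec:id} gives the identification results and their limits. Section~\ref{sec:est} gives a Wald estimator and two exact minimax rates. Section~\ref{sec:ts} treats unlinked exposure and outcome samples, Section~\ref{sec:weak} treats weak identification, and Section~\ref{sec:ex} works through an example. Section~\ref{sec:disc} concludes. Proofs are in the supplementary materials.

\section{Person-Specific Exclusion: Setup, Potential Outcomes, Causal Effect, Identification}
\label{sec:id}

We observe $n$ independent copies of $(Z,D,Y)$, where $Z=(Z_1,\dots,Z_K)\in\mathcal Z$ is a vector of candidate IVs, $D$ is a real-valued exposure, possibly binary, and $Y$ is a real-valued outcome. Let $D^{(z)}$ and $Y^{(d,z)}$ be the potential exposure and outcome. Write
\[
Y(z,z^*)=Y^{(D^{(z)},\,z^*)}
\]
for the outcome when the exposure responds to $z$ and the direct effects respond to $z^*$. These variables are jointly measurable, and $D^{(z)}$ and $Y(z,z^*)$ have finite means. Let $\mu_D(z)=E(D^{(z)})$. All identification statements can be read conditionally on baseline covariates.

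\begin{assumption}\label{a:basic}
(a) (consistency) $D=D^{(Z)}$ and $Y=Y^{(D,Z)}$.\\
(b) (independence) $Z$ is independent of the collection of all $D^{(z)}$ and $Y^{(d,z)}$.\\
(c) (positivity) Either $\mathcal Z$ is finite and each point has positive probability, or $\mathcal Z$ is a product of open intervals, $Z$ has a positive density on it, and the law of $(D^{(z)},Y(z,z))$ is weakly continuous in $z$.
\end{assumption}

Under Assumption~\ref{a:basic}, the observed law determines the law of $(D^{(z)},Y(z,z))$ for every $z\in\mathcal Z$.

\begin{assumption}[Person-specific exclusion]\label{a:excl}
For a known $s\ge1$, there is a random set $S\subset\{1,\dots,K\}$ with $|S|\le s$ such that, with probability 1, $Y^{(d,z)}$ depends on $z$ only through $(z_j:j\in S)$ for all $d$.
\end{assumption}

The set $S$ is unobserved and may be related in any way to the confounders, to compliance and to the treatment effect. The usual majority rule concerns a nonrandom $S$. Hotz et al.\ (1997) allowed a single IV to be invalid for a fraction of people and obtained bounds. For $K=2$ and $s=1$, Assumption~\ref{a:excl} gives the mixture structure by which Roth and Sant'Anna (2023) characterize parallel trends that hold on every scale.

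For $\mu_D(z^1)>\mu_D(z^0)$ and $z^*\in\mathcal Z$, our target is
\begin{equation}\label{eq:late}
\beta(z^0,z^1;z^*)=\frac{E\{Y(z^1,z^*)-Y(z^0,z^*)\}}{\mu_D(z^1)-\mu_D(z^0)}.
\end{equation}
This is the Wald ratio we would see if the direct effects were held fixed at $z^*$. We begin with continuous instruments.

\begin{assumption}\label{a:mono}
The set $\mathcal Z$ is a product of open intervals, and:\\
(a) (monotonicity) For each $z,z'$, either $D^{(z)}\ge D^{(z')}$ with probability 1 or $D^{(z)}\le D^{(z')}$ with probability 1.\\
(b) (relevance) $\mu_D$ is continuously differentiable, and none of its partial derivatives vanishes.
\end{assumption}

Part (a) is the condition of Imbens and Angrist (1994). For a binary exposure it makes \eqref{eq:late} the mean of $Y^{(1,z^*)}-Y^{(0,z^*)}$ among compliers. If compliance is uncorrelated with the effect, as Ye et al.\ (2020) assume, then \eqref{eq:late} is the average treatment effect at $z^*$.

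We call the direct effects \emph{polynomial} if there is an $m$ such that, for each $z^0$, the map $z\mapsto Y(z^0,z)$ is a random polynomial of degree at most $m$ whose vector $A$ of nonconstant coefficients satisfies $Ee^{\epsilon\|A\|}<\infty$ for some $\epsilon>0$. The degree need not be known. We call them \emph{linear} if this holds with $m=1$. The coefficients may depend on the exposure, so the instruments may modify the treatment effect.

\begin{theorem}\label{thm:np}
Suppose that Assumptions~\ref{a:basic}--\ref{a:mono} hold with $s<K/2$, and that one of the following conditions is imposed:
\begin{itemize}
\item[(i)] the direct effects are linear;
\item[(ii)] the direct effects are polynomial, and $\mu_D(z)$ is a function of a linear index $\theta^Tz$;
\item[(iii)] $\mathcal Z=\R^K$, and $\mu_D(z)$ is a function of a linear index $\theta^Tz$.
\end{itemize}
Then $E\{Y(z,z^*)\}$ is identified for all $z,z^*\in\mathcal Z$, and hence so is \eqref{eq:late}. Under (ii) or (iii), the joint law of $(D^{(z)},Y(z,z^*))$ is identified.
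\end{theorem}

Under (ii) or (iii), we therefore recover the data distribution of a study in which all $K$ instruments are valid, and everything that such a study identifies. Under (i) or (ii), the support of $Z$ may be arbitrarily small. Under (iii), the outcome has no functional form restriction beyond Assumption~\ref{a:excl}.

The proof rests on a pairing argument. Raise one instrument and lower another so that the exposure is unchanged. A person's outcome can react only if one of the two is invalid for that person. Now take successive differences over $s$ disjoint pairs. A person contributes to the result only if each pair contains one of that person's invalid instruments. Such a person has no invalid instruments left, so any remaining instrument is valid for them, and one remains when $K>2s$. In the instrumented DID, differencing removes the direct effects. Here it selects people for whom an instrument is known to be valid. Cancelling pairs that disagree is also the idea of the majority vote algorithm of Boyer and Moore (1991). The use of light tails to extend beyond a small support is familiar from random coefficient models (Beran and Millar, 1994; Masten, 2018).

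Next let $\mathcal Z=\{0,1\}^K$. We drop monotonicity and consider the model
\begin{equation}\label{eq:const}
D^{(z)}=V+\gamma^Tz,\qquad Y^{(d,z)}=\beta d+W(z).
\end{equation}
Here $\beta$ is a constant, while $V$, $\gamma$ and the function $W$ are random with arbitrary dependence. Put $r=2s+1$, so that $s<K/2$ means $r\le K$. For a function $g$ of the data, define the $r$-fold DID
\[
\delta(g)=2^{r-K}\sum_{z\in\{0,1\}^K}\Big\{\prod_{j=1}^r(2z_j-1)\Big\}E(g\mid Z=z),
\]
and define the \emph{Wald polynomial}
\begin{equation}\label{eq:Q}
Q(b)=\delta\{(Y-bD)^r\}/r!.
\end{equation}

\begin{theorem}\label{thm:root}
Suppose that Assumptions~\ref{a:basic}--\ref{a:excl} and model \eqref{eq:const} hold with $\mathcal Z=\{0,1\}^K$ and $s<K/2$, and that $D$ and $Y$ have finite $r$th moments. Then $(b-\beta)^{s+1}$ divides $Q(b)$, and the coefficient of $b^r$ in $Q$ is $-\kappa$, where
\[
\kappa=E(\gamma_1\cdots\gamma_r)=\delta(D^r)/r!.
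\]
If $\kappa\ne0$, then $\beta$ is identified as the only root of $Q$ with multiplicity greater than $s$.
\end{theorem}

The relevance condition $\kappa\ne0$ can be checked from the data. It holds if each $\gamma_j$ is nonzero and has the same sign for everyone. When $\gamma$ is nonrandom and $W(z)=U+\alpha^Tz$ with nonrandom $\alpha$, the roots of $Q$ are the ordinary Wald ratios $\beta+\alpha_j/\gamma_j$, $j\le r$, and we recover the classical majority rule. In general the ordinary Wald ratios can all be wrong, but a majority of the roots of $Q$ still equal $\beta$.

The next proposition shows the limits of both theorems. Part (a) is the familiar counterexample to the classical rule.

\begin{prop}\label{prop:sharp}
Let $D^{(z)}=V+\sum_jz_j$.\\
(a) If $K/2\le s\le K$, there are two models with the same observed law and with constant effects 0 and 1 that satisfy all other conditions of Theorem~\ref{thm:np}, in any of its three cases. The same is true of Theorem~\ref{thm:root}.\\
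(b) Let $\mathcal Z=(0,1)^K$ or $\{0,1\}^K$, with any $K$, and let $s=1$. There are two models with the same observed law that satisfy Assumptions~\ref{a:basic}--\ref{a:excl}, such that the exposure has no effect in one and a positive effect on every person in the other.
\end{prop}

By part (b), with bounded instruments one cannot leave both the direct effects and the effect heterogeneity unrestricted. Theorem~\ref{thm:np}(i)--(ii) restricts the first, and Theorem~\ref{thm:root} restricts the second.

\section{Estimation and Inference}
\label{sec:est}

\subsection{Wald estimator}

The pairing argument gives a closed-form estimator that needs only finitely many instrument values. Let $\mathcal Z$ be finite and suppose that
\begin{equation}\label{eq:add}
Y^{(d,z)}=Y^{(d)}+\alpha^Tz,
\end{equation}
where $\alpha$ is random with at most $s$ nonzero entries, and the random function $Y^{(d)}$ is unrestricted.

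Take vectors $h_1,\dots,h_s$ with disjoint supports, and two points $z^0,z^1$ that agree on those supports. For example, $z^0$ and $z^1$ may differ only in calendar time. Suppose that $\mathcal Z$ contains the cells
\[
z(t,u)=z^t+\sum_{l=1}^su_lh_l,\qquad t\in\{0,1\},\quad u\in\{-1,0,1\}^s.
\]
We call the contrasts \emph{exposure-neutral} if $D^{(z(t,u))}=D^{(z^t)}$ with probability 1 for all $t,u$. Under monotonicity, this is equivalent to the observable condition $\mu_D(z(t,u))=\mu_D(z^t)$. Put $c(t,u)=(2t-1)(-2)^{\#\{l:u_l=0\}}$ and
\[
\delta_Y=\sum_{t,u}c(t,u)E\{Y^{r}/r\mid Z=z(t,u)\},\qquad
\delta_D=\sum_{t,u}c(t,u)E\{DY^{r-1}\mid Z=z(t,u)\}.
\]
Let $\hat\beta_w=\hat\delta_Y/\hat\delta_D$, with cell averages in place of expectations.

\begin{theorem}\label{thm:wald}
Suppose that Assumption~\ref{a:basic} and \eqref{eq:add} hold, the contrasts are exposure-neutral, $Y^r$ and $DY^{r-1}$ have finite variances, and $\delta_D\ne0$. With $w=\prod_{l=1}^s(\alpha^Th_l)^2\ge0$,
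\begin{equation}\label{eq:wald}
\frac{\delta_Y}{\delta_D}=\beta_w:=\frac{E\big[w\{Y^{(D^{(z^1)})}-Y^{(D^{(z^0)})}\}\big]}{E\big[w\{D^{(z^1)}-D^{(z^0)}\}\big]}.
\end{equation}
Moreover, $\sqrt n(\hat\beta_w-\beta_w)$ converges in distribution to a centered normal law with variance
\[
\frac1{\delta_D^2}\sum_{t,u}c(t,u)^2\,\frac{\mathrm{Var}\{Y^r/r-\beta_wDY^{r-1}\mid Z=z(t,u)\}}{P\{Z=z(t,u)\}}.
\]
\end{theorem}

For a binary exposure under monotonicity, $\beta_w$ is an average of complier effects with nonnegative weights. It is the average treatment effect if $Y^{(1)}-Y^{(0)}$ is uncorrelated with $w\{D^{(z^1)}-D^{(z^0)}\}$. The condition $\delta_D\ne0$ requires that some compliers react directly to all $s$ contrasts. The variance is consistently estimated by its sample analogue.

\subsection{Minimax theory}

When the invalid set is the same for everyone and the instruments are strong, the median of the Wald ratios converges at the root-$n$ rate. We now find the cost of letting the set vary. Throughout, $1\le s<K/2$, and $M$ is a fixed constant that is sufficiently large given $K$. The symbol $\asymp$ denotes upper and lower bounds with positive constants depending only on $K$ and $M$.

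For $0<\kappa_0\le1$, let $\mathcal P_1(\kappa_0)$ contain the models of Theorem~\ref{thm:root} in which $Z$ is uniform on $\{0,1\}^K$, $|\beta|\le1$, $|\kappa|\ge\kappa_0$ and $E(D^{2r}+Y^{2r})\le M$. Define
\[
\hat Q(b)=\frac{2^r}{r!\,n}\sum_{i=1}^n\Big\{\prod_{j=1}^r(2Z_{ij}-1)\Big\}(Y_i-bD_i)^r,
\qquad \Lambda(b)=\max_{0\le k\le s}|\hat Q^{(k)}(b)|,
\]
and let $\hat\beta$ be the smallest minimizer of $\Lambda$ on $[-1,1]$.

\begin{theorem}\label{thm:rate}
(a) For all $n$ and $\kappa_0\in(0,1]$,
\[
\inf_{\tilde\beta}\sup_{\mathcal P_1(\kappa_0)}E|\tilde\beta-\beta|\asymp\min\big\{1,(n\kappa_0^2)^{-1/(4s+2)}\big\},
\]
where the infimum is over all estimators. The estimator $\hat\beta$ attains this rate.\\
(b) At every fixed model in $\mathcal P_1(\kappa_0)$ with $Q^{(s+1)}(\beta)\ne0$, we have $\hat\beta-\beta=O_p(n^{-1/2})$.\\
(c) There are two models in $\mathcal P_1(1)$ with different $\beta$ under which $E(D^jY^k\mid Z)$ is the same for all $j\ge0$ and $0\le k\le2s$.
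\end{theorem}

The estimator does not use $\kappa_0$, and by (b) it reaches the root-$n$ rate whenever the root has multiplicity exactly $s+1$. By (c), the power $2s+1$ in \eqref{eq:Q} is the smallest that works throughout the model. In particular, no method based on conditional means and variances can replace Theorem~\ref{thm:root}.

For heterogeneous effects, let $\mathcal P_2$ contain the models satisfying Assumption~\ref{a:basic} in which $Z$ is uniform on $(-1,1)^K$ and
\[
D^{(z)}=V+\sum_{j=1}^Kz_j,\qquad Y^{(d,z)}=U+Bd+\alpha^Tz.
\]
The joint law of $(U,V,B,\alpha)$ is arbitrary, except that $\alpha$ has at most $s$ nonzero entries, $|B|\le1$, $\max_j|\alpha_j|\le1$, and $E\exp\{(U^2+V^2)/M\}\le2$. By Theorem~\ref{thm:np}, the average treatment effect $E(B)$ is identified.

\begin{theorem}\label{thm:log}
For all sufficiently large $n$,
\[
\inf_{\tilde\beta}\sup_{\mathcal P_2}E|\tilde\beta-E(B)|\asymp\frac{\log\log n}{\log n}.
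\]
\end{theorem}

The unweighted average effect is thus uniformly consistently estimable, but only very slowly. This is a reason to report a weighted effect such as \eqref{eq:wald}. The proof of Theorem~\ref{thm:log} uses polynomial approximation and moment matching, following Cai and Low (2011). The gap between parts (a) and (b) of Theorem~\ref{thm:rate} resembles the one found for finite mixtures by Heinrich and Kahn (2018).

\section{Two-Sample Design}
\label{sec:ts}

Suppose that one sample of size $n_a$ records $(Z,Y)$, and another of size $n_b$ records $(Z,D)$ in a population with the same $\mu_D$. When the instruments move everyone's exposure by the same amounts, the samples need not be linked.

\begin{prop}\label{prop:ts}
Suppose that the conditions of Theorem~\ref{thm:root} hold, $\gamma$ is nonrandom, and $\kappa\ne0$. Then $\beta$ is the only root of multiplicity greater than $s$ of
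\[
Q_{\rm TS}(b)=\delta[\{Y-b\mu_D(Z)\}^r]/r!.
\]
Suppose also that $|\beta|\le1$, $E(Y^{2r})<\infty$, and that in the exposure sample $E(D^2)<\infty$ and every cell has positive probability. Then the version of $\hat\beta$ based on the plug-in estimate of $Q_{\rm TS}$ has error $O_p\{\min(n_a,n_b)^{-1/(4s+2)}\}$.
\end{prop}

Only summary statistics are needed: the mean exposure and the first $r$ moments of the outcome in each cell.

\section{Measure of Weak Identification}
\label{sec:weak}

Theorem~\ref{thm:rate}(a) shows that $n\kappa^2$ determines the order of the worst-case error, so it plays the role of the concentration parameter. It is estimable, because $\kappa$ is the $r$-fold DID of $D^r/r!$. The measure of Ye et al.\ (2020) is based on the DID of $D$ itself, which is zero throughout model \eqref{eq:const}. If every instrument has slope $\gamma_0$, then $n\kappa^2=n\gamma_0^{4s+2}$, whereas the usual first-stage concentration parameter is of order $n\gamma_0^2$. Instruments that are strong by the usual standard can therefore be weak here.

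The following confidence set is valid in finite samples for any instrument strength.

\begin{prop}\label{prop:ci}
There are constants $C_1,C_2$, depending only on $K$ and $M$, with the following property. Let $0<\eta<1$, and consider any model that satisfies the conditions defining $\mathcal P_1$, apart from the lower bound on $|\kappa|$. With probability at least $1-\eta$, the set
\[
\{b\in[-1,1]:\Lambda(b)\le C_1/(\eta\sqrt n)\}
\]
contains $\beta$ and, if $\kappa\ne0$, has diameter at most $C_2(\eta^2n\kappa^2)^{-1/(4s+2)}$.
\end{prop}

\section{Example}
\label{sec:ex}

Take three binary instruments and let
\[
D=V+Z_1+Z_2+Z_3,\qquad Y=\beta D+3aZ_J+U,
\]
where $a\neq0$, $J$ is uniform on $\{1,2,3\}$, and $(U,V,J)$ is independent of $Z$. Each person has one invalid instrument. All three Wald ratios equal $\beta+a$. The usual overidentifying restrictions hold, and two-stage least squares, the median estimator and the mode estimator all target the same wrong value. The exposure is additive and homoscedastic, so neither the instrumented DID nor methods based on exposure heteroscedasticity apply.

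The Wald polynomial is
\[
Q(b)=(\beta-b)^2(\beta+3a-b),
\]
and its double root is $\beta$. Now replace $(\beta,a)$ by $(\beta+2a,-a)$. The effect moves by $2a$, but $Q$ changes only in its constant term, by $4|a|^3$ in absolute value. Setting $|a|^3$ equal to the sampling error $n^{-1/2}$ explains the rate $n^{-1/6}$ in Theorem~\ref{thm:rate}.

\section{Results and Discussion}
\label{sec:disc}

In the models of Theorems~\ref{thm:np} and~\ref{thm:root}, no instrument has to be valid in the population, and no interaction in the exposure is needed. It suffices that most instruments are valid for each person. The threshold of one half is the same as in the classical majority rule, but the worst-case estimation error is larger, and we have found its exact order in two models.

Our assumptions are not nested with those of Ye et al.\ (2020). They allow the group to be confounded with the level of the outcome, whereas we need full independence of the instruments. Monotonicity is restrictive with several instruments (Mogstad et al., 2021), and Theorem~\ref{thm:root} avoids it only by assuming a constant effect. The estimators use outcome moments of order $2s+1$ or higher, so they suit large studies with small $s$ and strong instruments. We have not evaluated them by simulation or on data. We also do not know whether the linear index can be dropped from Theorem~\ref{thm:np}(ii).

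\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beran, R. and Millar, P.~W. (1994). Minimum distance estimation in random coefficient regression models. \emph{Annals of Statistics}, 22:1976--1992.
\item Bowden, J., Davey Smith, G., Haycock, P.~C., and Burgess, S. (2016). Consistent estimation in Mendelian randomization with some invalid instruments using a weighted median estimator. \emph{Genetic Epidemiology}, 40:304--314.
\item Boyer, R.~S. and Moore, J~S. (1991). MJRTY: a fast majority vote algorithm. In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}, 105--117. Kluwer.
\item Bruneel-Zupanc, C. and Beyhum, J. (2024). Identification with possibly invalid IVs. arXiv:2401.03990.
\item Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041.
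\item Chen, S. and Cui, Y. (2026). Estimating average treatment effects with projected instrumental variables. arXiv:2611.00705.
\item Guo, Z., Kang, H., Cai, T.~T., and Small, D.~S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{Journal of the Royal Statistical Society, Series B}, 80:793--815.
\item Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. \emph{Economics Letters}, 101:285--287.
\item Hartford, J., Veitch, V., Sridhar, D., and Leyton-Brown, K. (2021). Valid causal inference with (some) invalid instruments. \emph{International Conference on Machine Learning}.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46:2844--2870.
\item Hotz, V.~J., Mullin, C.~H., and Sanders, S.~G. (1997). Bounding causal effects using data from a contaminated natural experiment. \emph{Review of Economic Studies}, 64:575--603.
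\item Imbens, G.~W. and Angrist, J.~D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62:467--475.
\item Kang, H., Zhang, A., Cai, T.~T., and Small, D.~S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{Journal of the American Statistical Association}, 111:132--144.
\item Koles\'ar, M., Chetty, R., Friedman, J., Glaeser, E., and Imbens, G.~W. (2015). Identification and inference with many invalid instruments. \emph{Journal of Business \& Economic Statistics}, 33:474--484.
\item Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics}, 30:67--80.
\item Li, S. and Guo, Z. (2020). Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922.
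\item Masten, M.~A. (2018). Random coefficients on endogenous variables in simultaneous equations models. \emph{Review of Economic Studies}, 85:1193--1250.
\item Mogstad, M., Torgovitsky, A., and Walters, C.~R. (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. \emph{American Economic Review}, 111:3663--3698.
\item Roth, J. and Sant'Anna, P.~H.~C. (2023). When is parallel trends sensitive to functional form? \emph{Econometrica}, 91:737--747.
\item Sun, B., Liu, Z., and Tchetgen Tchetgen, E.~J. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. \emph{Biometrika}, 110:953--971.
\item Tchetgen Tchetgen, E., Sun, B., and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. \emph{Statistical Science}, 36:443--464.
\item Timan, A.~F. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon.
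\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Ye, T., Ertefaie, A., Flory, J., Hennessy, S., and Small, D.~S. (2020). Instrumented difference-in-differences. arXiv:2011.03593. Published in \emph{Biometrics}, 79 (2023).
\end{list}}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Auxiliary Results}

Let $e_j$ be the $j$th unit vector. For $f:\R^K\to\mathbb C$, write $T_j^hf(z)=f(z+he_j)$ and $\Delta_j^h=T_j^h-I$. These operators commute. Say that $f$ has \emph{order at most $k$} if every product of differences in $k+1$ distinct coordinates annihilates $f$.

\begin{lemma}\label{lem:plane}
Let $f:\R^K\to\mathbb C$ be bounded and of order at most $s<K/2$. If $f$ vanishes on a hyperplane $H=\{z:\theta^Tz=x\}$ with every $\theta_j\ne0$, then $f\equiv0$.
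\end{lemma}

\begin{proof}
After an affine change in each coordinate, we may assume $H=\{z:\sum_jz_j=0\}$. Suppose that $f$ has order at most $k$, where $1\le k\le s$. We show that it has order at most $k-1$.

Fix real numbers $h_1,\dots,h_k$. For $l\le k$, put
\[
N_l=T_l^{h_l}T_{k+l}^{-h_l}-I=\Delta_l^{h_l}T_{k+l}^{-h_l}+\Delta_{k+l}^{-h_l},
\]
and let $G=N_1\cdots N_kf$. The shifts $T_l^{h_l}T_{k+l}^{-h_l}$ preserve $H$, so $G=0$ on $H$. Expand $G$ into $2^k$ terms. Each contains differences in $k$ distinct coordinates among $1,\dots,2k$. Since $K>2k$ and $f$ has order at most $k$, we have $\Delta_K^hG=0$ for all $h$. Every point can be moved to $H$ by changing its last coordinate. Hence $G\equiv0$.

Apply $\Delta_1^{h_1}\cdots\Delta_k^{h_k}$ to $G$. Any term containing some $\Delta_{k+l}^{-h_l}$ now has differences in at least $k+1$ distinct coordinates and vanishes. The remaining term is a translate of $\prod_{l\le k}(\Delta_l^{h_l})^2f$, so this function is zero.

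If $g$ is bounded and $(\Delta_j^h)^2g=0$, then $m\mapsto g(z+mhe_j)$ is a bounded arithmetic progression, so $\Delta_j^hg=0$. All differences of $f$ are bounded. We can therefore apply this fact for $j=1,\dots,k$ in turn, and obtain $\prod_{l\le k}\Delta_l^{h_l}f=0$. The same argument works for any $k$ distinct coordinates, so $f$ has order at most $k-1$.

By induction, $f$ has order 0. It is then constant, and it vanishes on $H$.
\end{proof}

Let $\varphi$ be the standard logistic density. Each derivative of $\varphi$ is $\varphi$ times a polynomial in the logistic distribution function. Thus $|\varphi^{(k)}|\le C_k\varphi$. Also $|\varphi'|\le\varphi$, so $\varphi(y+t)\le e^{|t|}\varphi(y)$. Write $m(z)=\sum_jz_j$.

\begin{lemma}\label{lem:mix}
Fix real numbers $p_0=1,p_1,\dots,p_s$. For all sufficiently small $|c|$, there is a random function $W$ on $[0,1]^K$, depending on a random set of at most $s$ coordinates, such that $W(z)$ has density
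\[
\sum_{k=0}^sp_k\{cm(z)\}^k\varphi^{(k)}.
\]
This density lies between $\varphi/2$ and $3\varphi/2$.
\end{lemma}

\begin{proof}
Draw $J_1,\dots,J_s$ independently and uniformly from $\{1,\dots,K\}$, and put
\[
\varphi_{J,z}=\varphi+\sum_{k=1}^sp_k(cK)^kz_{J_1}\cdots z_{J_k}\varphi^{(k)}.
\]
This function integrates to 1. For small $|c|$ it lies between $\varphi/2$ and $3\varphi/2$, uniformly in $J$ and $z$. Let $W(z)$ be its quantile function evaluated at one independent uniform variable. Then $W$ depends only on $z_{J_1},\dots,z_{J_s}$. Averaging over $J$ gives the stated density, since $E(K^kz_{J_1}\cdots z_{J_k})=m(z)^k$.
\end{proof}

The next identity is the classical Hermite--Obreshkov formula, which underlies the diagonal Pad\'e approximation to the exponential. It gives both bounds in Theorem~\ref{thm:rate}.

\begin{lemma}\label{lem:pade}
Let $p_k=\binom sk(2s-k)!/(2s)!$. If $F$ has $r=2s+1$ continuous derivatives, then
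\[
\sum_{k=0}^sp_k(-h)^kF^{(k)}(x+h)-\sum_{k=0}^sp_kh^kF^{(k)}(x)
=\frac{h^r}{(2s)!}\int_0^1t^s(t-1)^sF^{(r)}(x+th)\,dt.
\]
\end{lemma}

\begin{proof}
Let $g(t)=t^s(t-1)^s/(2s)!$. Repeated integration by parts turns the right side into
\[
\sum_{k=0}^{2s}(-h)^k\big[g^{(2s-k)}(t)F^{(k)}(x+th)\big]_{t=0}^{t=1}.
\]
The terms with $k>s$ vanish. For $k\le s$, we have $g^{(2s-k)}(1)=p_k$ and $g^{(2s-k)}(0)=(-1)^kp_k$.
\end{proof}

We also use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws of the whole sample have total variation distance at most $1/2$ and their parameters differ by $\rho$, then every estimator has mean absolute error at least $\rho/4$ under one of them. Below, $C$ denotes constants depending only on $K$ and $M$, unless stated otherwise.

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:np}}

Take two models that satisfy the same one of (i)--(iii) and have the same observed law. They share $\mu_D$. Fix $z^0\in\mathcal Z$ and let $\mathcal L=\{z\in\mathcal Z:\mu_D(z)=\mu_D(z^0)\}$. For $z\in\mathcal L$, the variables $D^{(z)}$ and $D^{(z^0)}$ are ordered and have equal means, so they are equal with probability 1. Therefore
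\begin{equation}\label{eq:level}
(D^{(z^0)},Y(z^0,z))=(D^{(z)},Y(z,z))\quad\text{with probability 1, for each }z\in\mathcal L.
\end{equation}
The law of the right side is the same in both models.

Fix $u,v\in\R$ and put
\[
f(z)=E\exp\{iuD^{(z^0)}+ivY(z^0,z)\}.
\]
Define $\tilde f$ likewise in the second model. By \eqref{eq:level}, $f=\tilde f$ on $\mathcal L$.

Under (iii), $f$ is defined on $\R^K$. Under (i) or (ii), we define it on $\R^K$ by extending the polynomial $Y(z^0,\cdot)$. Its partial derivatives in coordinates outside $S$ vanish on the open set $\mathcal Z$, and hence everywhere. So in all cases the integrand depends only on coordinates in $S$. Any $s+1$ distinct coordinates include one outside $S$, and thus $f$ has order at most $s$. Also $|f|\le1$. The same holds for $\tilde f$.

\emph{Case (iii).} The set $\mathcal L$ contains $H=\{z:\theta^Tz=\theta^Tz^0\}$, and every $\theta_j$ is nonzero by Assumption~\ref{a:mono}(b). Lemma~\ref{lem:plane} gives $f\equiv\tilde f$. Since $u,v$ are arbitrary, $(D^{(z^0)},Y(z^0,z^*))$ has the same law in both models for every $z^*$.

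\emph{Case (ii).} We first show that $f$ is real analytic on $\R^K$. For $x$ in a bounded subset of $\R^K$ and $y\in\R^K$ with $\|y\|\le1$,
\[
|\operatorname{Im}Y(z^0,x+iy)|\le C'\|A\|\,\|y\|,
\]
where $C'$ depends only on $K$, the degree and the bounded set. For small $\|y\|$, the integrand in $f(x+iy)$ is thus bounded in modulus by the integrable variable $e^{\epsilon\|A\|}$. The integrand is holomorphic, so $f$ is holomorphic near every real point. The same is true of $\tilde f$.

The difference $f-\tilde f$ vanishes on $H\cap\mathcal Z$, which is a nonempty relatively open subset of $H$. By analyticity it vanishes on $H$. We conclude as in case (iii).

\emph{Case (i).} The function $z\mapsto E\{Y(z^0,z)\}$ is affine, and by \eqref{eq:level} it is the same in both models on $\mathcal L$. If $\mathcal L$ lies in no hyperplane, the two affine functions coincide.

Otherwise, $\mathcal L$ lies in a hyperplane $H$. By the implicit function theorem, $\mathcal L$ is a continuously differentiable hypersurface near $z^0$. Hence $H$ is its tangent plane at $z^0$, and $\mathcal L$ contains a relatively open piece of $H$. The normal $\nabla\mu_D(z^0)$ has no zero entry. The argument of case (ii) uses only these facts, and it shows that $Y(z^0,z^*)$ has the same law, and so the same mean, in both models. \qed

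\subsection{Proof of Theorem~\ref{thm:root}}

By Assumption~\ref{a:basic}, $\delta$ can be computed by differencing each person's potential values in $z_1,\dots,z_r$, averaging over the other coordinates, and taking the expectation. Under \eqref{eq:const},
\[
\{Y(z,z)-bD^{(z)}\}^r=\sum_{k=0}^r\binom rk(\beta-b)^k(V+\gamma^Tz)^kW(z)^{r-k}.
\]
The function $(V+\gamma^Tz)^kW(z)^{r-k}$ is a sum of functions that each depend on at most $k+s$ coordinates. If $k\le s$, then $k+s<r$, so each of them omits one of $z_1,\dots,z_r$ and has zero $r$-fold difference. Only terms with $k\ge s+1$ remain, which proves divisibility.

The $r$-fold difference of $(V+\gamma^Tz)^r$ is $r!\,\gamma_1\cdots\gamma_r$. Since $r$ is odd, the coefficient of $b^r$ in $Q$ is $-\kappa$. If $\kappa\ne0$, then $Q$ has degree $2s+1$ and cannot have two distinct roots of multiplicity at least $s+1$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

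Let $V$ be standard normal and let $\varepsilon$ be independent of $V$ with density $\varphi$.

(a) Take
\[
Y^{(d,z)}=\varepsilon+\sum_{j\le s}z_j
\qquad\text{and}\qquad
\tilde Y^{(d,z)}=\varepsilon-V+d-\sum_{j>s}z_j.
\]
The observed outcomes coincide. The invalid sets have sizes $s$ and $K-s\le s$. The direct effects are linear, $\mu_D$ is linear, and all instrument slopes equal 1.

(b) Take $W$ from Lemma~\ref{lem:mix} with $s=1$, $p_1=1$ and small $c>0$. If $\hat\varphi$ is the characteristic function of $\varphi$, then $W(z)$ has characteristic function $\hat\varphi(v)\{1-ivcm(z)\}$. Let $B$ be exponential with mean $c$, with $B$, $W$ and $V$ independent, and put
\[
Y^{(d,z)}=W(z)+B(d-V).
\]
Every person has a positive effect $B$. The observed outcome at $z$ is $W(z)+Bm(z)$. It is independent of $V$, and its characteristic function is $\hat\varphi(v)$, because that of $Bm(z)$ is $\{1-ivcm(z)\}^{-1}$. The model $\tilde Y^{(d,z)}=\varepsilon$ has the same observed law and no effect. \qed

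\subsection{Proof of Theorem~\ref{thm:wald}}

Write $a_l=\alpha^Th_l$ and $y_t=Y(z^t,z^t)$. By neutrality and \eqref{eq:add}, a person's outcome in cell $(t,u)$ is $y_t+\sum_lu_la_l$, and the exposure is $D^{(z^t)}$.

The weights $(-2)^{\#\{l:u_l=0\}}$ apply a central second difference in each $u_l$. This difference annihilates constants and odd powers of $u_l$, and maps $u_l^2$ to 2. Among monomials in $u$ of total degree at most $2s+1$, only $u_1^2\cdots u_s^2$ survives. The multinomial theorem gives
\begin{align*}
\sum_u(-2)^{\#\{l:u_l=0\}}\Big(y_t+\sum_lu_la_l\Big)^{2s+1}&=(2s+1)!\,wy_t,\\
\sum_u(-2)^{\#\{l:u_l=0\}}\Big(y_t+\sum_lu_la_l\Big)^{2s}&=(2s)!\,w.
\end{align*}
Hence $\delta_Y=(2s)!\,E\{w(y_1-y_0)\}$ and $\delta_D=(2s)!\,E[w\{D^{(z^1)}-D^{(z^0)}\}]$.

If $w\ne0$, then $\alpha$ has a nonzero entry in each of the $s$ disjoint supports. It has no other nonzero entries, so $\alpha^T(z^1-z^0)=0$. On this event, $y_1-y_0=Y^{(D^{(z^1)})}-Y^{(D^{(z^0)})}$. This proves \eqref{eq:wald}.

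Finally, $\hat\beta_w-\beta_w=(\hat\delta_Y-\beta_w\hat\delta_D)/\hat\delta_D$. The numerator is a linear combination of cell averages of $Y^r/r-\beta_wDY^{r-1}$, and its population value is zero. The cells are distinct, because $\delta_D\ne0$ forces $z^0\ne z^1$ and every $h_l\ne0$. The central limit theorem and Slutsky's theorem give the stated limit. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

\emph{Upper bound.} Apply Lemma~\ref{lem:pade} with $F=Q$, $x=b$ and $h=\beta-b$. The first sum vanishes by Theorem~\ref{thm:root}. Since $Q^{(r)}=-r!\,\kappa$ and $\int_0^1t^s(1-t)^sdt=(s!)^2/r!$,
\[
\frac{(s!)^2}{(2s)!}\,|\kappa|\,|b-\beta|^r=\Big|\sum_{k=0}^sp_k(\beta-b)^kQ^{(k)}(b)\Big|.
\]
Let $\epsilon_n=\max_{k\le s}\sup_{|b|\le1}|\hat Q^{(k)}(b)-Q^{(k)}(b)|$. For all $b\in[-1,1]$ we obtain
\begin{equation}\label{eq:stab}
|\kappa|\,|b-\beta|^r\le C\{\Lambda(b)+\epsilon_n\},\qquad \Lambda(\beta)\le\epsilon_n.
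\end{equation}
Each coefficient of $\hat Q$ is a sample mean and is unbiased for the corresponding coefficient of $Q$. Its summands have second moment at most $C$, because $D^{2k}Y^{2r-2k}\le D^{2r}+Y^{2r}$. Thus
\begin{equation}\label{eq:en}
E\epsilon_n\le C_1n^{-1/2}.
\end{equation}
Since $\Lambda(\hat\beta)\le\Lambda(\beta)$, \eqref{eq:stab} gives $|\hat\beta-\beta|\le C(\epsilon_n/\kappa_0)^{1/r}$. By Jensen's inequality, $E|\hat\beta-\beta|\le C(n\kappa_0^2)^{-1/(2r)}$. Also $|\hat\beta-\beta|\le2$.

\emph{Lower bound.} Let $\gamma_0=\kappa_0^{1/r}$ and $D^{(z)}=V+\gamma_0m(z)$, with $V$ standard normal. Then $\kappa=\kappa_0$. Let
\[
c=c_0\min\{n^{-1/(2r)},\gamma_0\},
\]
where $c_0>0$ is a small constant depending only on $K$. Take $W_\pm$ from Lemma~\ref{lem:mix}, independent of $V$, with $\pm c$ in place of $c$ and with the coefficients $p_k$ of Lemma~\ref{lem:pade}. Define
\[
Y_\pm^{(d,z)}=\pm\frac{c}{2\gamma_0}(d-V)+W_\pm(z).
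\]
These models have the form \eqref{eq:const}, with effects $\pm c/(2\gamma_0)$. Their observed outcomes are $\pm cm(Z)/2+W_\pm(Z)$. Both belong to $\mathcal P_1(\kappa_0)$ when $c_0$ is small and $M$ is large.

Given $Z=z$, the exposure has the same law in both models and is independent of the outcome. With $h=cm(z)$, the outcome densities are
\[
f_\pm(y)=\sum_{k=0}^sp_k(\pm h)^k\varphi^{(k)}(y\mp h/2).
\]
Lemma~\ref{lem:pade}, with $F=\varphi$ and $x=y-h/2$, gives
\begin{equation}\label{eq:diff}
f_-(y)-f_+(y)=\frac{h^r}{(2s)!}\int_0^1t^s(t-1)^s\varphi^{(r)}(y-h/2+th)\,dt.
\end{equation}
Thus $|f_--f_+|\le Cc^r\varphi$, while $f_+\ge\varphi/C$. The $\chi^2$ divergence for one observation, and hence the Kullback--Leibler divergence, is at most $Cc^{2r}\le Cc_0^{2r}/n$. For small $c_0$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. The effects differ by
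\[
c/\gamma_0=c_0\min\{(n\kappa_0^2)^{-1/(2r)},1\}.
\]
Le Cam's bound completes the proof of (a).

\emph{Part (b).} We have $|Q^{(s)}(\hat\beta)|\le\Lambda(\hat\beta)+\epsilon_n\le2\epsilon_n=O_p(n^{-1/2})$. By (a), $\hat\beta$ is consistent. Since $\beta$ is a simple root of $Q^{(s)}$, the mean value theorem gives the claim.

\emph{Part (c).} Use the two models above with $\kappa_0=1$. For $k<r$, integration by parts gives $\int y^k\varphi^{(r)}(y+t)\,dy=0$ for every $t$. By \eqref{eq:diff}, the conditional moments of $Y$ agree up to order $2s$. Given $Z$, the exposure is independent of $Y$ and has the same law in both models, so the mixed moments agree too. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

Put $R_j=B+\alpha_j$. Then $R\in[-2,2]^K$ and $Y=U+BV+R^TZ$. More than half of the entries of $R$ equal $B$. Hence $B=\operatorname{med}(R)$, where $\operatorname{med}$ denotes the $\lceil K/2\rceil$th smallest entry.

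\emph{Upper bound.} By the multivariate Jackson theorem (Timan, 1963), a Lipschitz function on a cube can be approximated uniformly to within a constant times $1/L$ by a polynomial of degree at most $L$ in each variable. Let $q(x)=\sum_\nu q_\nu x^\nu$ be such an approximation to $\operatorname{med}$ on $[-2,2]^K$. Since $q$ is bounded by $C$ there, expanding it in products of Chebyshev polynomials shows that $\sum_\nu|q_\nu|\le C^L$.

Let $\ell_k$ be the Legendre polynomial of degree $k$, scaled so that $E\{\ell_k(Z_1)Z_1^k\}=1$. It is orthogonal to lower powers, and
\[
\sup_{[-1,1]}|\ell_k|=\frac{(2k+1)!}{2^k(k!)^2}\le(2k+1)2^k.
\]
Put $\ell_\nu(z)=\prod_j\ell_{\nu_j}(z_j)$. Expand $Y^{|\nu|}$ in monomials $Z^\mu$ with $|\mu|\le|\nu|$. Every $\mu\ne\nu$ has some $\mu_j<\nu_j$, so its monomial is orthogonal to $\ell_\nu(Z)$. Since $Z$ is independent of the coefficients,
\[
E\{Y^{|\nu|}\ell_\nu(Z)\}=\frac{|\nu|!}{\nu!}E(R^\nu).
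\]
The estimator
\[
\tilde\beta=\frac1n\sum_{i=1}^n\sum_\nu q_\nu\frac{\nu!}{|\nu|!}Y_i^{|\nu|}\ell_\nu(Z_i)
\]
is therefore unbiased for $Eq(R)$, which is within $C/L$ of $E(B)$. The tail condition gives $E(Y^{2k})\le(Ck)^k$ for $k\ge1$. Since $|\nu|\le KL$, the standard deviation of $\tilde\beta$ is at most $n^{-1/2}(CL)^{CL}$. Choose $L=\lfloor c_0\log n/\log\log n\rfloor$ with $c_0$ small. For large $n$ the standard deviation is then at most $n^{-1/4}$, which proves the upper bound.

\emph{Lower bound.} Bernstein's inequality states that $|q'(0)|\le L\sup_{[-1,1]}|q|$ for every univariate polynomial $q$ of degree at most $L$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-1,1]$, of total variation norm at most $L$, with $\int q\,d\lambda=q'(0)$ for all such $q$. In particular, $\lambda$ has total mass zero.

Define a signed measure $\sigma$ on pairs $(b,\alpha)$ by
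\[
\int g\,d\sigma=g(1,0)-g(0,0)-\sum_{j=1}^K\int_0^1\!\!\int g(b,ae_j)\,\lambda(da)\,db.
\]
Its norm is at most $2+KL$. On its support, $0\le b\le1$ and $\alpha$ has at most one nonzero entry, which lies in $[-1,1]$. Also $\int b\,d\sigma=1$. Let $\mathbf1=(1,\dots,1)$. For any polynomial $q$ on $\R^K$ of total degree at most $L$,
\[
\int q(b\mathbf1+\alpha)\,d\sigma=q(\mathbf1)-q(0)-\int_0^1\sum_j\partial_jq(b\mathbf1)\,db=0.
\]
The positive and negative parts of $\sigma$ thus have equal mass. Normalizing them gives two laws of $(B,\alpha)$ under which the moments of $R$ agree up to total degree $L$, while $E(B)$ differs by at least $2/(2+KL)$.

Complete both models with $V=0$ and an independent standard normal $U$. Both belong to $\mathcal P_2$. Given $Z=z$, the outcome is a normal location mixture with locations $R^Tz\in[-2K,2K]$, and the two mixing laws share their first $L$ moments. Let $\phi$ be the standard normal density and $H_k$ the Hermite polynomials. We have
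\[
\phi(y-t)=\phi(y)\sum_{k\ge0}H_k(y)\frac{t^k}{k!},\qquad \int|H_k|\phi\le\sqrt{k!}.
\]
So the total variation distance for one observation is at most $\sum_{k>L}(2K)^k/\sqrt{k!}$. With $L=\lceil3\log n/\log\log n\rceil$, this is $n^{-3/2+o(1)}$. The distance between the two samples tends to zero, and Le Cam's bound gives the result. \qed

\subsection{Proofs of Propositions~\ref{prop:ts} and~\ref{prop:ci}}

If $\gamma$ is nonrandom, then
\[
Y(z,z)=\beta\mu_D(z)+[W(z)+\beta\{V-E(V)\}].
\]
This is model \eqref{eq:const} with exposure $\mu_D(z)=E(V)+\gamma^Tz$ and with the same $\beta$, $S$ and $\kappa$. Theorem~\ref{thm:root} gives the first claim of Proposition~\ref{prop:ts}. The coefficients of $Q_{\rm TS}$ are polynomials in finitely many cell means, so their plug-in estimates have error $O_p\{\min(n_a,n_b)^{-1/2}\}$. The deterministic bound \eqref{eq:stab}, applied to $Q_{\rm TS}$, gives the rate.

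For Proposition~\ref{prop:ci}, note that \eqref{eq:stab} and \eqref{eq:en} hold for every value of $\kappa$. By Markov's inequality, $\epsilon_n\le C_1/(\eta\sqrt n)$ with probability at least $1-\eta$. On this event, \eqref{eq:stab} shows that the set contains $\beta$ and that each member $b$ satisfies $|\kappa|\,|b-\beta|^r\le C/(\eta\sqrt n)$. The diameter bound follows. \qed

\end{document}
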